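# Learning Definable Relations with Few Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters a hypothesis needs when a definable relation is learned with equivalence queries. Consider first-order formulas of fixed quantifier rank with $k$ free variables and $\ell$ parameters. On every monadically dependent class of finite structures, they have bounded strong consistency dimension with respect to formulas of a fixed larger rank with $(k+2)\ell$ parameters. On monadically stable classes $2\ell$ parameters suffice, and on labeled trees $k\ell$ suffice. If the number of parameters may depend on the rank and the class, the dimension is at most $2(\ell+1)$. All four bounds are optimal. The general upper bounds also hold for monadic second-order logic on structures of bounded clique-width. This answers a question of Grohe and Turán. As a consequence, exact learning on a hereditary class of graphs takes constantly, logarithmically or polynomially many queries. The main tool is a rigidity theorem for indiscernible sequences with a few common entries.

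## 1. Introduction

In *learning with equivalence queries*, a learner proposes hypotheses and receives counterexamples until it has found an unknown target concept. The number of queries is governed, up to a factor logarithmic in the number of concepts, by the *strong consistency dimension* [2]. This is a Helly-type number: it is at most $d$ if every labeled set of examples, any $d$ of which fit some concept, fits a single hypothesis.

Grohe and Turán [18] studied this number for concepts defined in a finite structure by formulas $\varphi(x_1,\dots,x_k;y_1,\dots,y_\ell)$, where the $y_j$ are parameters. They treated monadic second-order (MSO) logic on labeled trees with $k=1$. Here they obtained the bound $2(\ell+1)$, for hypotheses with larger quantifier rank and the same number of parameters. They asked for extensions to several free variables and to more general structures. They also observed that the limits of learnability resemble those of efficient model checking.

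Later work in their framework has mostly concerned finding consistent hypotheses and PAC learning (see, e.g., [3, 4, 16, 17]). For model checking on hereditary graph classes, the relevant limit turned out to be *monadic dependence* [13, 14]. This property is shared by all nowhere dense classes [1] and all classes of bounded twin-width [6]. Chase and Freitag [11] studied consistency dimensions in model theory. The minimax argument of Moran and Yehudayoff [22] bounds the strong consistency dimension of a class of bounded VC-dimension with respect to majority votes; see also [19]. In that argument both the dimension and the number of parameters grow with the VC-dimension, which is non-elementary in the length of the formula already on strings [18].

In this paper we answer the question of Grohe and Turán for every $k$ and every monadically dependent class. Their theorem has two features: neither the dimension nor the number of parameters depends on the quantifier rank. We show that each feature holds in general.

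* The bound $2(\ell+1)$ holds for first-order (FO) logic on every monadically dependent class, for every $k$, if hypotheses may have a sufficiently large constant number of parameters.
* The dimension is bounded for hypotheses with only $(k+2)\ell$ parameters. This number is optimal for all $k$ and $\ell$, already on graphs of clique-width at most 4.
* The optimal number of parameters is $2\ell$ for monadically stable classes, and $k\ell$ for trees.

The first two upper bounds also hold for MSO on structures of bounded clique-width. The lower bounds show that the literal extension of the theorem of [18], with no additional parameters, fails for two free variables on strings.

For hereditary classes of graphs we obtain a trichotomy. First-order concepts on $n$-vertex graphs are learnable with $O(1)$ queries if the class is monadically stable. They require $\Theta(\log n)$ queries if it is monadically dependent but not monadically stable, and $n^{\Omega(1)}$ queries otherwise.

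The bound $2(\ell+1)$ follows quickly from known tools. It uses the connection between dp-rank and fractional Helly numbers that also appears in Chernikov and Jiang [12]. The main work is the bound $(k+2)\ell$. For this we prove that, in a monadically dependent theory, $k+2$ entries of an indiscernible sequence suffice to distinguish a $k$-tuple that satisfies a formula almost everywhere on the sequence from one that satisfies it almost nowhere.

Sections 2 and 3 contain the background, and Section 4 treats trees. The main theorem is proved in Section 5, and its optimality in Section 6. Section 7 gives the trichotomy, and Section 8 lists open problems.

## 2. Definability

Except in Section 5, structures are finite and have a fixed finite relational vocabulary. Throughout, $\Lambda$ is one of the logics FO and MSO, and $k,\ell\ge1$. For a structure $\mathcal A$ with universe $A$, let $\Lambda_k(q,\ell,\mathcal A)$ be the family of all relations
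$$\{\bar a\in A^k\mid \mathcal A\models\varphi(\bar a;\bar b)\},$$
where $\varphi$ is a $\Lambda$-formula of quantifier rank at most $q$ and $\bar b\in A^\ell$. There are finitely many such formulas up to equivalence, so the family has $O(|A|^\ell)$ members. Two tuples have the same *$q$-type over* $\bar c$ if they satisfy the same formulas of rank at most $q$ with parameters $\bar c$.

A class $K$ is *monadically dependent for $\Lambda$* if every $\Lambda$-formula, possibly with additional unary relation symbols, has bounded VC-dimension on the expansions of members of $K$ by unary relations. It is *monadically stable for $\Lambda$* if, for every such formula $\theta$, there is a bound on the length of sequences with $\theta(\bar a_i;\bar b_j)\Leftrightarrow i\le j$ in these expansions. The second property implies the first. When no logic is mentioned, FO is meant. A class is *hereditary* if it is closed under induced substructures.

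As in [18], a *$\Sigma$-tree* is an ordered binary tree with labels from a finite alphabet $\Sigma$, the two child relations and the tree-order $\preceq$. By Theorems 10 and 17 of [18], the class of $\Sigma$-trees and all classes of bounded clique-width are monadically dependent for MSO.

## 3. Strong consistency dimension

Let $\mathcal C$ and $\mathcal H$ be families of subsets of a finite set. A *partially specified set* is a pair $U=(U^+,U^-)$ of disjoint subsets. A set *extends* $U$ if it contains $U^+$ and is disjoint from $U^-$. We call $U$ *$d$-consistent* with $\mathcal C$ if each restriction of $U$ to at most $d$ points has an extension in $\mathcal C$. The number $\mathrm{SC}(\mathcal C,\mathcal H)$ is the least $d$ such that every $d$-consistent $U$ has an extension in $\mathcal H$, or $\infty$ if there is none. We write $\mathrm{EQ}(\mathcal C,\mathcal H)$ for the worst-case number of equivalence queries from $\mathcal H$ needed to learn $\mathcal C$.

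**Theorem 1 (Balcázar, Castro, Guijarro, Simon [2])** *If $\mathcal C\subseteq\mathcal H$, then*
$$\mathrm{SC}(\mathcal C,\mathcal H)\le \mathrm{EQ}(\mathcal C,\mathcal H)\le\lceil \mathrm{SC}(\mathcal C,\mathcal H)\ln|\mathcal C|\rceil+1.$$

Every union of $Q$-types is defined by a formula of rank $Q$. This gives the following criterion.

**Lemma 2** *$U$ has an extension in $\Lambda_k(Q,L,\mathcal A)$ if and only if there is a $\bar c\in A^L$ such that no $\bar a\in U^+$ and $\bar a'\in U^-$ have the same $Q$-type over $\bar c$.*

We use the $(p,q)$-theorem for bounded VC-dimension in its dual form.

**Theorem 3 (Matoušek [21])** *For all $v,N$ there is a $D$ with the following property. Let $\mathcal F$ be a family of subsets of a finite set $X$, of VC-dimension at most $v$. Then $X$ is covered by at most $D$ members of $\mathcal F$, or there are $x_1,\dots,x_N\in X$, not necessarily distinct, such that each member of $\mathcal F$ contains $x_i$ for at most $v$ indices $i$.*

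**Corollary 4** *For every $c$ there is a $v$ such that for every $N$ there is a $d$ with the following property. If $\mathcal C$ has VC-dimension at most $c$ and $U$ is $d$-consistent with $\mathcal C$, then there are $C_1,\dots,C_N\in\mathcal C$ such that each point of $U^+\cup U^-$ is misclassified by at most $v$ of them.*

*Proof:* For each specified point, take the set of concepts that misclassify it. By VC duality, these subsets of $X=\mathcal C$ form a family of VC-dimension bounded in terms of $c$. No $d$ of them cover $\mathcal C$. Apply Theorem 3. □

The next lemma is our source of lower bounds.

**Lemma 5** *Fix a probability distribution on $\mathcal C\subseteq 2^{A^k}$. Call a tuple positive (negative) if it lies inside (outside) a random concept with probability greater than $1-1/d$. If over every $\bar c\in A^L$ some positive and some negative tuple have the same $Q$-type, then $\mathrm{SC}(\mathcal C,\Lambda_k(Q,L,\mathcal A))>d$.*

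*Proof:* By the union bound, the positive and negative tuples form a $d$-consistent partially specified set. Apply Lemma 2. □

## 4. Relations in trees

**Theorem 6** *For all $\Sigma,q,k,\ell$ there is a $d$ such that every $\Sigma$-tree $\mathcal T$ satisfies*
$$\mathrm{SC}\big(\Lambda_k(q,\ell,\mathcal T),\Lambda_k(q+1,k\ell,\mathcal T)\big)\le d.$$

*Proof:* The concept classes have bounded VC-dimension. Take $v$ from Corollary 4, put $N=(k\ell+1)(2v+1)$, and take the corresponding $d$. Let $U$ be $d$-consistent, and let $C_1,\dots,C_N$ be as in the corollary.

Weight each node by the number of its occurrences among the $N\ell$ parameters of these concepts, and put $w=\ell(2v+1)$. While the remaining tree has weight greater than $w$, choose a lowest node whose remaining subtree has weight greater than $w$, add it to a set $S$, and remove that subtree. The total weight is $(k\ell+1)w$. Hence $|S|\le k\ell$, and each component of $\mathcal T-S$ has weight at most $w$.

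The component of a node is determined by which children of nodes in $S$ are its ancestors (counting the node itself). So each component is definable over $S$ by a formula of rank 1.

Suppose that $\bar a\in U^+$ and $\bar a'\in U^-$ have the same $(q+1)$-type over $S$. Then they meet the same components. Let $Z$ be the union of these at most $k$ components. By relativization, the tuples have the same $q$-type over $S$ in the substructure on $Z\cup S$.

The relations between $z\in Z$ and a fixed node outside $Z\cup S$ depend only on the relations of $z$ to $S$. Hence a winning strategy in the Ehrenfeucht–Fraïssé game on $Z\cup S$ extends to $\mathcal T$ by copying moves outside $Z\cup S$. Thus no concept whose parameters avoid $Z$ distinguishes $\bar a$ from $\bar a'$.

At least $N-kw=2v+1$ of the $C_i$ have parameters avoiding $Z$. One of them classifies both tuples correctly, a contradiction. Now apply Lemma 2. □

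For lower bounds we use the quantifier-free formula $\pi(\bar x;\bar y)$ saying that the number of pairs $(i,j)$ with $E(x_i,y_j)$ is odd.

**Lemma 7** *Let a set $Y$ be partitioned into $k$ possibly empty gaps and a set of exceptions. Suppose that each gap is assigned two elements, its options, such that:*

1. *for every option $a$, the truth value of $E(a,y)$ is constant on each gap;*
2. *for non-exceptional $y$, the two options of a gap give different values exactly when $y$ lies in that gap.*

*Then one can choose an option $a_i$ for each gap so that $|\{i\mid E(a_i,y)\}|$ is odd for all non-exceptional $y$. The opposite choice makes it even.*

*Proof:* Changing the option of a gap changes the parity on that gap and on no other. □

The following example shows that the number $k\ell$ is optimal.

**Example 8** Take a string of length $\ell n$ over one letter, with $\preceq$ in the role of $E$. Divide it into $\ell$ blocks of length $n$. Choose the parameter $y_j$ of $\pi$ uniformly in the $j$th block.

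Fix $Q$. There is an $M$ such that the MSO $Q$-type of a tuple is unchanged when distances of at least $M$ between consecutive marked positions are replaced by other such distances with the same residues modulo $M$.

Given $k\ell-1$ parameters, some block contains at most $k-1$ of them. Choose positions $p_0\le\dots\le p_k$ including these parameters, with $p_0,p_k$ the ends of the block. If $p_i-p_{i-1}\ge6M$, the options of the $i$th gap are two positions in $[p_{i-1},p_i]$ that are congruent modulo $M$, at distance between $M$ and $2M$ from the left and the right end, respectively. Otherwise both options are $p_i$.

All choices of options have the same $Q$-type over the parameters. Lemma 7 applies to the block with $O(kM)$ exceptions, and the other blocks contribute the same constant to the parity for all choices. By Lemma 5, the strong consistency dimension of $\mathrm{FO}_k(0,\ell,\cdot)$ with respect to $\mathrm{MSO}_k(Q,k\ell-1,\cdot)$ is $\Omega(n)$.

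## 5. Monadically dependent structures

**Theorem 9** *Let $K$ be monadically dependent for $\Lambda$, and fix $q,k,\ell$.*

1. *There is an $L$ such that, for all $\mathcal A\in K$,*
$$\mathrm{SC}\big(\Lambda_k(q,\ell,\mathcal A),\Lambda_k(q,L,\mathcal A)\big)\le2(\ell+1).$$
2. *There are $Q,d$ such that, for all $\mathcal A\in K$,*
$$\mathrm{SC}\big(\Lambda_k(q,\ell,\mathcal A),\Lambda_k(Q,(k+2)\ell,\mathcal A)\big)\le d.$$
3. *If $K$ is monadically stable for $\Lambda$, then (2) holds with $2\ell$ in place of $(k+2)\ell$.*

The proof rests on a theorem about infinite structures. A complete first-order theory is *monadically dependent* if no formula has infinite VC-dimension in any unary expansion of any of its models. We work in a large saturated and homogeneous model of such a theory; see [25] for background. A *line* is an indiscernible sequence of finite tuples, indexed by a dense order without endpoints.

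**Theorem 10** *Let $I$ be a line, and let $\bar a,\bar a'$ be $k$-tuples. Suppose that $\varphi(\bar a;b)\wedge\neg\varphi(\bar a';b)$ holds for all but finitely many entries $b$ of $I$. Then $\bar a$ and $\bar a'$ have different types over any $k+2$ entries of $I$. If the theory is stable, they have different types over any two entries.*

**5.1. Lines and cuts.** An *entry* of a sequence is a tuple together with its index, and an *element* of the sequence is a coordinate of an entry. We write $+$ for concatenation, and $I^s$ for the line of $s$th coordinates of $I$. A *subline* is a subsequence that is a line.

A *cut* of $I$ is a partition into a non-empty initial and a non-empty final segment. It *splits* the sets that meet both segments. The cuts immediately before and after an entry $c$ are written $c^-$ and $c^+$, and are *adjacent* to $c$.

A finite set of cuts divides $I$ into convex *pieces*. It is *sufficient* for an element $a$ if the type over $a$ of an increasing tuple of entries depends only on the pieces containing these entries.

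**Theorem 11 (Braunfeld and Laskowski [7])** *Let $I$ be a line.*

1. *Every element has a sufficient set that is empty, a single cut, or of the form $\{c^-,c^+\}$.*
2. *If $A\ne\emptyset$ and $I$ is indiscernible over $C\cup\{a\}$ for each $a\in A$, then $I$ is indiscernible over $C\cup A$.*

Part (1) is a standard form of dp-minimality (see [25, Section 4.2] and [9]), and part (2) is endless indiscernible triviality. The next lemma puts them in the form we need. Related descriptions of indiscernible sequences appear in [5, 9].

**Lemma 12** *Let $I$ be a line.*

1. *Every element $a$ has a least sufficient set, and it has one of the forms in Theorem 11(1). We say that $a$ **blocks** the cuts in this set.*
2. *A convex set $V\subseteq I$ is indiscernible over $A\cup(I\setminus V)$ if and only if no element of $A$ blocks a cut splitting $V$.*
3. *Let $J$ be a subline. Every cut of $J$ blocked by $a$ is induced by a cut of $I$ blocked by $a$. Conversely, suppose that $a$ blocks a cut $\kappa$ of $I$ that splits $J$, and that $J$ contains the entry adjacent to $\kappa$ if there is one. Then $a$ blocks the induced cut of $J$.*

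*Proof:* Choose an inclusion-minimal sufficient set $\Gamma$ for $a$ as in Theorem 11(1). Suppose that $V$ is indiscernible over $\{a\}\cup(I\setminus V)$ and that $\kappa\in\Gamma$ splits $V$. One of the two pieces meeting at $\kappa$ is an end segment of $I$, say the right one. Fix $u\in V$ in that piece.

Given an increasing tuple meeting the left piece, move its entries within their pieces so that its last entry in the left piece lies in $V$, and its entries in the right piece lie beyond $u$. Then move that last entry to $u$. The type over $a$ is unchanged. Repeating this empties the left piece, so $\Gamma\setminus\{\kappa\}$ is sufficient, a contradiction. Applied to the pieces of any sufficient set, this shows that $\Gamma$ is contained in that set. We have proved (1) and the forward implication of (2).

The cuts induced on $J$ by $\Gamma$ are sufficient, which gives the first claim of (3). Under the assumptions of the second claim, $J$ meets every piece of $\Gamma$, and meets each infinite piece in an infinite set. So every tuple can be moved into $J$ within its pieces. If the cut induced by $\kappa$ could be omitted for $J$, then $\kappa$ could be omitted for $I$.

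For the backward implication of (2), we may assume that $A$ is finite and $V$ is infinite. If $V$ has no endpoints, apply Theorem 11(2) to $V$, with $C=I\setminus V$.

Suppose that $V$ has a first entry $c$. Extend $I$ by inserting a line of new entries immediately before $c$. If some $a\in A$ now blocks $c^-$, then this is the only cut it blocks. By compactness we can insert another line before $c$ so that the cut preceding the new entries is sufficient for $a$. By (3), such insertions do not cause any element to block $c^-$, or a cut to its right, unless it did so before. After finitely many steps, no element of $A$ blocks $c^-$.

Treat a last entry of $V$ in the same way. Now $V$ can be enlarged, using only new entries, to a convex set without endpoints that is split by no blocked cut. The previous case applies. □

Note that an element blocking a cut of $I^s$ blocks the corresponding cut of $I$.

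A line $J$ is *totally indiscernible* if the type of a tuple of distinct entries does not depend on their order. Since the theory is dependent, every formula with parameters then holds for finitely or for cofinitely many entries. The formulas of the second kind form the *average type* $\mathrm{Av}(J)$.

**Lemma 13** *Let $J,J'$ be totally indiscernible lines such that $J+u+u'$ is indiscernible for all entries $u<u'$ of $J'$. Then $\mathrm{Av}(J)=\mathrm{Av}(J')$.*

*Proof:* Take $u_1<\dots<u_r$ in $J'$, and insert $u_1$ into $J$ in place of an arbitrary entry. The resulting line is indiscernible over each of $u_2,\dots,u_r$, and hence over all of them by Theorem 11(2). So in any tuple from $J+u_1+\dots+u_r$ we can replace $u_1$ by an unused entry of $J$ without changing the type. By induction on $r$, the sequence $J+J'$ is totally indiscernible. □

**5.2. Lines with common entries.** We now prove Theorem 10. We compare $I$ with a second line through the given entries, and show that an element can block at most two cuts between these entries in the two lines together.

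Suppose that $\bar a,\bar a'$ have the same type over entries $b_1<\dots<b_n$. Take an automorphism that fixes these entries and maps $\bar a'$ to $\bar a$, and let $I'$ be the image of $I$. Write
$$I=I_0+b_1+I_1+\dots+b_n+I_n,\qquad I'=I'_0+b_1+I'_1+\dots+b_n+I'_n.$$
Delete the finitely many exceptional entries from the segments $I_j,I'_j$. By Ramsey's theorem and compactness, we may then replace the segments so that:

* all $2n+2$ segments are indexed by $\mathbb Q$ and are mutually indiscernible over $\bar a,b_1,\dots,b_n$;
* $I$ and $I'$ are lines whose increasing tuples have the same types;
* $\varphi(\bar a;\cdot)$ is true on all segments of $I$ and false on all segments of $I'$.

Consequently, an element of $\bar a$ or of a segment of $I'$ blocks in $I$ only cuts adjacent to a single $b_m$. All elements of $I'^s_j$ block the same cuts. The same holds with $I$ and $I'$ exchanged. We also note the following.

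(†) *If $I^s$ is totally indiscernible and $\mathrm{Av}(I^s)=\mathrm{Av}(I'^s)$, then an element $e$ of $I'^s_j$ blocks no cut of $I$.*

Indeed, $I'_j$ is indiscernible over $I$. So $e$ satisfies a formula with parameters from $I$ exactly when almost all entries of $I^s$ do. Two increasing tuples from $I$ of equal length have the same type over every later entry, and hence over $e$.

*The stable case.* Here $n=2$, and all lines are totally indiscernible. Fix $s$, and put $p=\mathrm{Av}(I^s)$, $p'=\mathrm{Av}(I'^s)$ and $J=I'^s_1$. For some $i\in\{1,2\}$, the elements of $J$ block no cut adjacent to $b_i$. By Lemma 12(2), $b_i^s$ realizes $p|J$. It also realizes $p'|J$, because it is an entry of $I'^s$. So $p$ extends $p'|J$.

In a stable theory, $p'$ is the unique global non-forking extension of $p'|J$. Equivalently, it is the unique global extension with the same local ranks (see [24, Chapter 1]). The types $p$ and $p'$ are conjugate, so they have the same local ranks. Hence $p=p'$.

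By (†) and Theorem 11(2), $I$ is indiscernible over $I'_1$. Every pair $u<u'$ in $I_1$ therefore has the type of $(b_1,b_2)$ over $I'_1$. Lemma 13 gives $\mathrm{Av}(I'_1)=\mathrm{Av}(I_1)$, although $\varphi(\bar a;\cdot)$ distinguishes these types.

*The general case.* Here $n=k+2$. For each $m$, the value of $\varphi(\bar a;b_m)$ differs from the value on the segments of one of the two lines. Lemma 12(2) gives:

(‡) *For each $m$, in one of the two lines, both $b_m^-$ and $b_m^+$ are blocked by elements of $\bar a$.*

For $k=1$ this is impossible, since one element accounts for at most one of the three entries in each line. So let $n\ge4$.

Call a sequence *good* if its increasing tuples have the same types as those of $I$, or of $I^s$ when we consider the $s$th coordinates. Write $I_{<m}$ and $I_{>m}$ for the parts before and after $b_m$. The following steps do not involve $\varphi$. They remain valid if we exchange the lines or reverse their order.

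*Step 1: If $I^s$ is totally indiscernible, then the elements of $I'^s_j$ block no cut of $I$.*

For some $i\in\{1,3\}$, these elements block no cut adjacent to $b_i$ or $b_{i+1}$. So every pair $u<u'$ in $I^s_i$ has the type of $(b^s_i,b^s_{i+1})$ over $I'^s_j$. Apply Lemma 13 and (†).

In Steps 2 and 3 we fix $s$ such that $I^s$ is not totally indiscernible. We consider only $s$th coordinates and omit the superscript.

*Step 2: For $1\le j<n$, the elements of $I'_j$ block $b_j^+$ or $b_{j+1}^-$ in $I$.*

Suppose not. By symmetry assume $j+2\le n$. By Lemma 12(2), $b_j$ and $b_{j+1}$ have the same type over $I'_j\cup\{b_{j+2}\}$. Hence both $b_j+I'_j+b_{j+2}$ and $I'_j+b_j+b_{j+2}$ are good.

It follows that the type of an increasing $r$-tuple is invariant under a cyclic shift of its first $r-1$ entries. Omitting $b_{j+2}$, we see that it is also invariant under a cyclic shift of all $r$ entries. These permutations generate the symmetric group, contrary to the choice of $s$.

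We say that $I'_j$ *leans left* in the first case of Step 2, and *leans right* in the second. We use the same words for $I_j$ with respect to $I'$.

*Step 3: There is a line $Y$, a final segment of $I_{n-1}$ or $I'_{n-1}$ whose complement in that segment is a line, such that $(I_{<n}\setminus Y)+Y$ and $(I'_{<n}\setminus Y)+Y$ are good.*

First we show that one of $I_{n-1},I'_{n-1}$ leans right. Suppose that $I'_{n-1}$ leans left, and let $J$ be the part of $I'$ strictly between $b_1$ and $b_n$. By Step 2, no element of $J$ blocks a cut splitting $I_{n-1}+b_n$. So every $u\in I_{n-1}$ has the type of $b_n$ over $J$, and $J$ is indiscernible over $u$. By Lemma 12(3), $u$ does not block $b_{n-1}^+$ in $I'$. Thus $I_{n-1}$ leans right.

By symmetry we may now assume that $I'_{n-1}$ leans right. Then $I_{<n}$ is indiscernible over $I'_{n-1}$. By Step 2, $b_{n-1}+I'_{n-1}$ is indiscernible over $I_{n-3}$; here we use $n\ge4$.

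We show by induction on $r$ that $\bar u+I'_{n-1}$ is good for every increasing $r$-tuple $\bar u$ from $I_{<n}$. This is clear for $r=0$. If it holds for $r$, choose $\bar u$ in $I_{n-3}$. Then $\bar u+b_{n-1}+I'_{n-1}$ is good. So the claim holds for one increasing $(r+1)$-tuple from $I_{<n}$, and hence for all of them. Thus $I_{<n}+I'_{n-1}$ is good. Let $Y$ be the part of $I'_{n-1}$ beyond an irrational cut.

We now return to the lines of tuples.

*Step 4: For $1<m<n$, no element $e$ of $I'_{m-1}$ blocks $b_m^+$ in $I$.*

Let $e$ be an $s$th coordinate. By Steps 1 and 2, we may assume that $I^s$ is not totally indiscernible and that $I'^s_{m-1}$ leans right. Take $Y$ from Step 3, and put
$$P=I^s_{m-1},\quad P'=I'^s_{m-1},\quad c=b^s_m,\quad R=I^s_m\setminus Y,\quad R'=I'^s_m\setminus Y.$$
Let $J=P'+c+R'+Y$. No element of $J$ blocks a cut of $I^s$ splitting $b^s_{m-1}+P$. So each $u\in P$ has the type of $b^s_{m-1}$ over $J$. Since $b^s_{m-1}+J$ is good, $J$ is indiscernible over each such $u$, and hence over $P$. Since $P+Y$ is good, so is
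$$W=P+P'+c+R'+Y.$$

Let $\kappa$ be the cut of $W$ between $P$ and $P'$. We claim that no element $z$ of $I$ blocks $\kappa$. Otherwise, Lemma 12(3) shows successively that $z$ blocks $c^-$ in the lines
$$P+c+Y,\qquad P+c+R+Y,\qquad P+c+R,\qquad I^s.$$
The two cuts adjacent to an entry of $I$ containing $z$ are sufficient for $z$. Hence $z$ is a coordinate of $b_m$. Some automorphism maps $I$ to $I'$ and fixes $b_m$, so $z$ also blocks $c^-$ in $I'^s$. It therefore blocks $c^-$ in $P'+c+R'$, and in $W$. But by Lemma 12(1) it cannot block both $\kappa$ and $c^-$. This proves the claim.

Let $F$ be a finite set of entries of $I$. Choose a final segment $P_0$ of $P$, without a first entry, whose indices lie beyond those of $F\cap I_{<m}$. Both $P_0$ and $P'$ are indiscernible over $F$. By the claim and Lemma 12(3), no element of $F$ blocks a cut of $W$ splitting $P_0+P'$. So $e$ has the same type over $F$ as an element of $P_0$. As $F$ was arbitrary, $\{b_m^-\}$ is sufficient for $e$ in $I$.

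*Step 5: Let $1<m<j\le n$. If an element $a$ blocks a cut of $I'$ adjacent to $b_j$, then it does not block $b_m^-$ in $I$.*

Put $V=I_{m-1}+b_m$. By Steps 1, 2 and 4, their symmetric versions, and Lemma 12(2):

* $V$ is indiscernible over $I'_m\cup(I\setminus V)$;
* $b_m+I'_{>m}$ is indiscernible over $I_{m-1}$.

Using these two facts alternately, we can move the entries of an increasing tuple from $V+I'_m$ one at a time through $b_m$ into $I'_m$, preserving its type. So $V+I'_m$ is good. By the second fact, $V+I'_{>m}$ is good as well.

By Lemma 12(3), $a$ blocks a cut adjacent to $b_j$ in $I'_{>m}$, and hence in $V+I'_{>m}$. It therefore blocks no cut of $V+I'_m$. By the first fact, no element of $I\setminus V$ blocks a cut of $V+I'_m$ splitting $V$. Lemma 12(2), applied in this line, shows that $V$ is indiscernible over $\{a\}\cup(I\setminus V)$. Applied in $I$, it then shows that $a$ does not block $b_m^-$. This completes Step 5.

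Finally, consider the $2n-2$ cuts $b_1^+,b_2^-,b_2^+,\dots,b_n^-$, identifying cuts of $I$ and $I'$ with the same name. If an element blocks two of them in one line, these are $b_m^-,b_m^+$ with $1<m<n$. By Step 5 and its symmetric versions, it then blocks no further cut in the other line. Otherwise it blocks at most one of them in each line. In either case it accounts for at most two of these cuts. By (‡) we get $2n-2\le2k$, which contradicts $n=k+2$. This proves Theorem 10. □

**5.3. Finite structures.**

*Proof of Theorem 9:* Expand the members of $K$ by a relation for each $\Lambda$-formula. Every first-order formula has bounded VC-dimension on the hereditary closure of the expanded class, since a substructure can be named by a unary relation. By [8, Theorem 1.1], if the theory of a hereditary class is dependent, then all its completions are monadically dependent. So every ultraproduct of the expanded structures has a monadically dependent theory. Under the assumption of (3), this theory is stable.

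Below we also add relations for $U^+$ and $U^-$. Types and indiscernibility always refer to the vocabulary without them. Let $\Phi$ be a finite set of formulas representing all $\varphi(\bar x;\bar y)$ of rank at most $q$.

*Parts (2) and (3).* Put $n=k+2$ or $n=2$, respectively. If the statement fails, then for each $i$ there are $\mathcal A_i\in K$ and an $i$-consistent $U_i$ with no extension in $\Lambda_k(i,n\ell,\mathcal A_i)$. Take a non-principal ultraproduct of the structures $(\mathcal A_i,U_i^+,U_i^-)$, and pass to a large saturated and homogeneous elementary extension.

Apply Corollary 4 with $N|\Phi|$ in place of $N$. For each $N$ and all large $i$, we obtain a formula in $\Phi$ and $N$ parameter tuples, at most $v$ of which misclassify any specified tuple. Since $\Phi$ is finite, one formula $\varphi$ has this property in the ultraproduct for all $N$. Ramsey's theorem and compactness give a line $I$ such that every tuple in $U^+\cup U^-$ is misclassified by $\varphi(\cdot\,;b)$ for at most $v$ entries $b$ of $I$.

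Choose $n$ entries of $I$. They contain $n\ell$ elements. By Lemma 2 and Łoś's theorem, for every $Q$ there are $\bar a\in U^+$ and $\bar a'\in U^-$ with the same $Q$-type over these elements. By saturation there is such a pair with the same complete type. This contradicts Theorem 10.

*Part (1).* Say that a concept *separates* $(\bar a,\bar a')\in U^+\times U^-$ if it contains $\bar a$ but not $\bar a'$. The sets of pairs separated by single concepts form a family of VC-dimension at most some constant $v$. If $D$ concepts together separate all pairs, then a Boolean combination of them extends $U$. This combination has rank at most $q$ and uses $D\ell$ parameters.

If (1) fails, there are $2(\ell+1)$-consistent $U_i$ for which $i$ concepts do not suffice to separate all pairs. Apply Theorem 3 and pass to the limit as above. We obtain a line of pairs from $U^+\times U^-$ such that every instance of a formula in $\Phi$ separates at most $v$ entries.

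By consistency, some instance $\varphi(\cdot\,;\bar b)$ separates $\ell+1$ prescribed entries. By Lemma 12(2), each of these entries has an adjacent cut blocked by an element of $\bar b$. But $\bar b$ has only $\ell$ elements, and each accounts for at most one entry. □

Together with Theorem 1, this yields the learnability result.

**Corollary 14** *Let $K$ be monadically dependent for $\Lambda$; for instance, let $\Lambda=\mathrm{MSO}$ and let $K$ have bounded clique-width. For $\mathcal A\in K$, the class $\Lambda_k(q,\ell,\mathcal A)$ can be learned with $2\ell(\ell+1)\ln|A|+O(1)$ equivalence queries that are $\Lambda$-formulas of bounded size. It can also be learned with $O(\log|A|)$ such queries having $(k+2)\ell$ parameters.*

## 6. Lower bounds

We now show that all three parts of Theorem 9 are optimal for first-order logic.

**Example 15** Every labeling of the constant tuples $(a,\dots,a)$ is $(2\ell+1)$-consistent with $\mathrm{FO}_k(0,\ell,\mathcal A)$. Indeed, among $2\ell+1$ examples one label occurs at most $\ell$ times, and the parameters can list these examples. There are $2^{|A|}$ labelings and only $O(|A|^L)$ hypotheses. So equality holds in Theorem 9(1) for all sufficiently large $\mathcal A$.

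For $\Delta\ge3$ and even $h$, let $T(\Delta,h)$ be the tree with a center $o$ in which all inner nodes have degree $\Delta$ and all leaves have distance $h$ from $o$.

**Example 16** Line graphs of forests form a monadically stable class, as they are first-order transductions of forests (see [1]). Fix $Q,d$. Take $\ell$ disjoint copies of the line graph of $T(\Delta,h)$, with $\Delta>d$ and $h$ large. Use the formula $\bigvee_jE(x_1,y_j)$, and choose $y_j$ uniformly among the edges at $o$ in the $j$th copy. A constant tuple $(x,\dots,x)$ is positive if $x$ is an edge at a center, and negative otherwise.

Given $2\ell-1$ parameters, some copy contains at most one, say $b$. By Gaifman's theorem [15], there is a radius $\rho$ such that tuples with isomorphic $\rho$-neighborhoods have the same $Q$-type. Take an edge $x\ne b$ at $o$ in this copy. If its distance from $b$ is at most $2\rho+2$, let $x'$ be an edge at the same distance on the other side of $b$. Otherwise let $x'$ be an edge adjacent to $x$ and not incident with $o$.

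In both cases $x'$ is not incident with $o$, and $(x,b)$ and $(x',b)$ have isomorphic $\rho$-neighborhoods. By Lemma 5, the dimension with respect to $\mathrm{FO}_k(Q,2\ell-1,\cdot)$ exceeds $d$.

**Theorem 17** *For all $k,\ell,Q,d$ there is a graph $G$ of clique-width at most 4 such that*
$$\mathrm{SC}\big(\mathrm{FO}_k(0,\ell,G),\mathrm{FO}_k(Q,(k+2)\ell-1,G)\big)>d.$$

The construction uses two-graphs defined from trees (cf. [10]). Color the nodes of $T=T(\Delta,h)$ alternately, with $o$ white and its neighbors black. View $T$ as a structure with the betweenness relation and unary relations for the colors and the leaves. The *projection* of a node to a path is the nearest node of that path.

Put $\beta(u,v,w)=1$ if the median of $u,v,w$ is black, and $\beta(u,v,w)=0$ otherwise. For a node $r$, the graph $G_r$ has the vertices $(u,i)$, where $u$ is a leaf and $i\in\{0,1\}$. Vertices $(u,i)$ and $(v,j)$ are adjacent if $u\ne v$ and $i+j+\beta(u,v,r)$ is odd. Building $G_r$ along $T$ rooted at $r$, with two colors for the bits and two temporary colors, shows that its clique-width is at most 4.

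The medians of the four triples among any four nodes coincide in pairs. Hence
$$(u,i)\mapsto\big(u,\ i+\beta(u,r,r')\bmod 2\big)$$
is an isomorphism from $G_r$ to $G_{r'}$. Moreover, $\beta$ is definable in $T$ with one quantifier. Taking $r'=u_0$, we get:

(∗) *Let $Z$ be a set of leaves and $u_0\in Z$. If leaves $x,x'$ have the same $(Q+1)$-type over $Z$ in $T$, and $i+\beta(x,r,u_0)\equiv i'+\beta(x',r,u_0)\pmod2$, then $(x,i)$ and $(x',i')$ have the same $Q$-type over $Z\times\{0,1\}$ in $G_r$.*

A *branch* is a component of $T$ minus an edge, rooted at the end of that edge.

**Lemma 18** *For all $Q,\Delta$ there are $g_0,M$ with the following property. Call a node deep if its distance from the leaves exceeds $g_0$. Two leaves have the same $(Q+1)$-type over a set $Z$ of leaves in each of the following cases.*

1. *They lie in a common branch that has a deep root and is disjoint from $Z$.*
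2. *There is a path whose nodes and their neighbors are deep, all of $Z$ projects to its ends, and the two leaves project to nodes of equal color at distance at least $M$ from both ends.*

*Proof:* We use two standard consequences of the Ehrenfeucht–Fraïssé game. The $t$-type of a rooted tree is determined by the color of its root and the $t$-types of the branches below it. The $t$-type of a tree formed by rooted trees attached along a path is determined by the $t$-type of the word of their $t$-types.

Let $B_g$ be the complete $(\Delta-1)$-ary rooted tree of height $g$, colored alternately with white leaves. We claim that $B_g$ and $B_{g+2}$ have the same $t$-type for all large $g$. Use induction on $t$. Given a first move in either tree, choose a root-to-leaf path through it. The word of $(t-1)$-types along this path has period two, apart from a suffix of bounded length, and has one marked position. Inserting or deleting one period in a long unmarked stretch gives a reply in the other tree.

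Choose $g_0$ according to this claim for $t=Q+2$. A branch not containing $o$ is a copy of some $B_g$. A branch with a deep root that contains $o$ is composed of copies of some $B_g$ with $g\ge g_0$ and at most one smaller branch of the same kind. By induction, the $(Q+2)$-type of a branch with a deep root depends only on the color of the root.

All leaves of $B_g$ are automorphic. Hence the $(Q+1)$-type of a branch with a deep root and one marked leaf also depends only on the color of the root. This proves (1). In (2), the two words of types differ only in the lengths of two long stretches of period two. They have the same $(Q+1)$-type if $M$ is large. □

*Proof of Theorem 17:* The graph $G$ consists of $\ell$ disjoint copies of some $G_r$, with $h$ so large that all inner nodes used below, and their neighbors, are deep. We use the formula $\pi$, with $y_j$ chosen in the $j$th copy. Given $(k+2)\ell-1$ parameters, some copy contains at most $k+1$ of them. Let $u_0,\dots,u_k$ be leaves, possibly with repetitions, that include their underlying leaves. By Lemma 5, it suffices to find a positive and a negative tuple in this copy with the same $Q$-type over $\{u_0,\dots,u_k\}\times\{0,1\}$.

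*Case $k=1$.* Take $\Delta>d$ and $r=o$. Choose one leaf $y$ in each of the $\Delta$ branches at $o$, and take the uniform distribution on the vertices $(y,0)$. Then every $(x,1)$ is positive and every $(x,0)$ is negative. By (∗), we need leaves $x,x'$ with the same $(Q+1)$-type over $u_0,u_1$ such that $\beta(x,o,u_0)=0$ and $\beta(x',o,u_0)=1$.

Let $o,w_1,w_2,w_3$ be the first nodes of the path from $o$ to $u_0$. If the path from $o$ to $u_1$ contains $w_2$, take $x,x'$ branching off at $o$ and $w_1$, respectively. Lemma 18(1) applies.

Otherwise the path from $u_0$ to $u_1$ contains $w_3,w_2,w_1$. Let $x'$ project to $w_3$ on this path. If the path contains $o$, let $x$ project to the neighbor of $o$ towards $u_1$. If not, choose $x$ so that $o$ lies between $x$ and $u_0$; then $x$ projects to $w_1$. Both projections are black, so Lemma 18(2) applies to a middle part of the path.

*Case $k\ge2$.* Take $\Delta=3$ and a path $S$ through $o$ with black ends, whose length is large compared with $kMd$. Let $r$ be its right end. For each white node $w$ of $S$, choose a leaf $y_w$ projecting to $w$. Take the uniform distribution on the vertices $(y_w,0)$. If a leaf $x$ projects to $p\ne w$ on $S$, then $(x,0)$ is adjacent to $(y_w,0)$ exactly when $p$ is black and lies to the right of $w$.

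Number the $u_i$ so that their projections to $S$ satisfy $p_0\le\dots\le p_k$. The nodes $p_1,\dots,p_{k-1}$ cut $S$ into $k$ intervals. We choose two options for each interval so that Lemma 7 applies with $O(kM)$ exceptions. We also check that exchanging the two options preserves the $Q$-type over the parameters and all options of the other intervals. The theorem then follows by exchanging options one at a time.

For an interval shorter than $10M$, both options are $(u_1,0)$, and all its white nodes are exceptions. For a longer interval, both options will have underlying leaves that project into that interval.

For a middle interval, take $(x,0)$ and $(x',0)$, where $x,x'$ project to black nodes of the interval at distance $M$ or $M+1$ from its left and right end, respectively. Both values of $\beta(\cdot,r,u_0)$ are 1. Apply Lemma 18(2) to the interval, and then (∗).

For the first interval, the options are again of the form $(x,0),(x',0)$. There are two subcases.

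* Suppose that $p_0$ and $p_1$ have distance less than $3M$. Let $x$ project to the left end of $S$, and $x'$ to the last black node before $p_0$. Both lie in the branch to the left of $p_0$, and both have median $p_0$ with $r$ and $u_0$. Apply Lemma 18(1) and (∗).
* Otherwise, let $\Pi$ be the path from $p_1$ towards $u_0$ that ends $2M$ steps beyond $p_0$. Let $x'$ project to the black node $M$ or $M+1$ steps to the left of $p_1$. If $p_0$ is black, let $x$ project to the left end on $S$ and to $p_0$ on $\Pi$. If $p_0$ is white, let $x$ project on $\Pi$ to the neighbor of $p_0$ towards $u_0$. Both leaves project to black nodes of $\Pi$, and these nodes are their medians with $r$ and $u_0$. Apply Lemma 18(2) to $\Pi$, and then (∗).

In both subcases, $(x,0)$ is adjacent to at most one $(y_w,0)$. Up to $O(M)$ exceptions, $(x',0)$ is adjacent to exactly those with $w$ in the first interval.

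The last interval is symmetric, with $u_k$ in place of $u_0$ and the left end $r'$ of $S$ in place of $r$. Here we use that the isomorphism from $G_r$ to $G_{r'}$ fixes every $(y_w,0)$. □

**Remark 19** The dimension and the number of parameters cannot both be bounded in terms of $k$ and $\ell$ alone. For all $d,L$, Example 35 of [18] gives a single graph on which the dimension exceeds $d$ for hypotheses with $L$ parameters and any quantifier rank. A class consisting of one finite graph is monadically stable.

## 7. Hereditary classes of graphs

**Theorem 20** *Let $K$ be a hereditary class of graphs, and let $n$ denote the number of vertices of $G\in K$.*

1. *If $K$ is monadically stable, then for all $q,k,\ell$ there is a $Q$ such that*
$$\mathrm{EQ}\big(\mathrm{FO}_k(q,\ell,G),\mathrm{FO}_k(Q,2\ell,G)\big)=O(1).$$
2. *If $K$ is monadically dependent but not monadically stable, then for all $q,k,\ell$ there is a $Q$ such that*
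$$\mathrm{EQ}\big(\mathrm{FO}_k(q,\ell,G),\mathrm{FO}_k(Q,(k+2)\ell,G)\big)=O(\log n).$$
*On infinitely many $G\in K$, arbitrary hypotheses require $\Omega(\log n)$ queries, and hypotheses of fixed rank with fewer than $k\ell$ parameters require $\Omega(n)$ queries.*
3. *If $K$ is not monadically dependent, then there is a $q$ such that for all $Q,L$ there are $\delta>0$ and infinitely many $G\in K$ with*
$$\mathrm{SC}\big(\mathrm{FO}_1(q,1,G),\mathrm{MSO}_1(Q,L,G)\big)\ge n^\delta.$$
*The same lower bound holds for the number of queries.*

*Proof:* (1) Stable formulas have bounded Littlestone dimension. By Chase and Freitag [11], the number of equivalence queries is bounded by a function of the Littlestone dimension and the strong consistency dimension. Apply Theorem 9(3).

(2) The upper bound is Corollary 14. A monadically dependent graph class whose edge relation is stable is monadically stable [23]. Hence, by Ramsey's theorem, $K$ contains for every $m$ a graph on vertices $a_1,\dots,a_m,b_1,\dots,b_m$ in which $a_i$ and $b_j$ are adjacent exactly when $i\le j$, and each side is a clique or an independent set.

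The formula $E(x_1,y_1)$ cuts out all non-empty initial segments of the $a_i$, so $\Omega(\log m)$ queries are needed [20]. Every formula on this graph translates into formulas on the order of the indices. Thus Example 8 applies, with the options taken among the $a_i$ and the random parameters among the $b_j$.

(3) By [13, Theorem 1.8], there are a first-order interpretation and a constant $c$ such that every sufficiently large graph with $m$ vertices is interpreted in some $G\in K$ with at most $m^c$ vertices. Let $q$ be the rank of the formula defining the edges.

Fix $t>2cL$, and let $p$ be a large prime. Interpret the bipartite graph on two copies of $\mathbb F_p^{2t}$ in which $u$ and $w$ are adjacent when $\langle u,w\rangle=0$. For each $t$-dimensional subspace $W$, label the first copy by membership in $W$.

The neighborhood of a uniformly random $w\in W^\perp$ contains $W$, and contains any other vector with probability $1/p$. So each of these labelings is $(p-1)$-consistent. There are at least $p^{t^2}$ of them, and no hypothesis extends two. There are only $O(p^{2tcL})$ hypotheses. Hence the dimension is at least $p$, while $n\le(2p^{2t})^c$. □

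## 8. Conclusions

We have bounded the strong consistency dimension of definable relations of every arity on every monadically dependent class, with optimal numbers of parameters. For hereditary graph classes, monadic dependence is exactly the condition under which first-order concepts can be learned with logarithmically many equivalence queries of bounded size. Grohe and Turán also asked how the dimensions for FO and MSO are related. Theorems 9 and 20(3) give one implication: on a hereditary graph class, boundedness for MSO implies boundedness for FO.

The constants $L,Q,d$ in Theorem 9 come from compactness, and our results concern only the number of queries. It would be useful to have explicit bounds, and a fixed-parameter algorithm that finds the $(k+2)\ell$ parameters.

The proof of Theorem 17 uses the inability of first-order logic to count along a path. For MSO hypotheses on structures of bounded clique-width, we know only that the optimal number of parameters lies between $k\ell$ and $(k+2)\ell$.
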